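# How Many Full Training Runs Is Early Stopping Worth? Worst-Case Bounds for Noiseless Bayesian Optimization with Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) is often combined with early stopping, so that a fixed number of training epochs covers more hyperparameter settings. This raises the question of how far the best early-stopping policy can get ahead of the best policy that finishes every run. We answer it for centered Gaussian process priors with a product kernel, finite domains and exact observations, in the worst case over the domain and the kernel on hyperparameters. For every kernel on epochs, we determine up to absolute constants how many full runs are needed to obtain half of the reduction in expected simple regret that early stopping obtains. For random-walk learning curves with $N$ epochs and a budget that would pay for $B\ge2$ full runs, this number is $\Theta(\min\{BN,\,B^3/\log B\})$. The worst case is attained, up to constants, by the squared exponential kernel on suitable high-dimensional domains. Matching the regret exactly is harder: for random-walk curves with $N\ge B^3$, it can take $\Omega(B^4/\log^2B)$ full runs.

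## 1. Introduction

Tuning a machine learning model requires many training runs. *Bayesian optimization* (BO) reduces their number by modeling the validation score with a *Gaussian process* (GP), as in the GP-UCB algorithm (Srinivas et al., 2010). Since a run reports a score after every epoch, one can also stop runs early (Swersky et al., 2014; Domhan et al., 2015; Li et al., 2017).

Dai et al. (2019) make the stopping decision by *Bayesian optimal stopping* (BOS), using a GP model of the learning curve. Their BO-BOS algorithm saves epochs in experiments. Its regret bound, however, counts BO iterations and is never smaller than that of GP-UCB. It does not say how many epochs BO-BOS, or any improvement of it, can save.

Several works quantify savings in related settings. Kandasamy et al. (2017) bound the regret of a particular multi-fidelity algorithm under a product kernel, and Hennig et al. (2026) bound the cost of successive halving guided by a prior. Fiegel et al. (2020) give minimax bounds when cheap evaluations have bounded bias. Streeter (2019) finds the Bayes-optimal stopping policy for independently drawn runs. We know of no earlier comparison of the *optimal* policies with and without early stopping that allows arbitrary correlations between settings. Under a product kernel, the immediate bound is that $M$ full runs can replace $M$ epochs.

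This paper gives the sharp comparison for noiseless product-kernel priors. We construct a domain on which early stopping is as useful as possible, and a full-training policy that limits its advantage on every domain (Section 3). The two bounds match for every kernel on epochs, including a logarithmic factor (Section 4). For random-walk curves the advantage is at most cubic in the budget, however many epochs a run has. The same formula covers other curves, including those modeled inside BO-BOS (Section 5). These bounds compare regret reductions up to a constant factor. For exact matching of the regret, we prove a nearly quartic lower bound.

The proofs borrow several ideas. Searching a tree with random increments is a classical problem (see Pemantle, 2009), and Addario-Berry & Maillard (2020) estimate internal nodes of such a tree by averaging leaves. Our full-training policy uses rollouts (Tesauro & Galperin, 1996). Our example hides information behind a random polynomial, as in secret sharing (Shamir, 1979). Its analysis adapts sequential chaining (Cesa-Bianchi & Lugosi, 2001; Rakhlin et al., 2015), with randomized covers to avoid a logarithmic loss (Alon et al., 2021; Block et al., 2021).

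## 2. Background and Notations

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.1. BO with Learning Curves

Let $\mathcal X$ be a finite set of settings. Let $f(x,n)$ be the validation score of $x$ after $n\in\{1,\dots,N\}$ epochs.

**Assumption 1.** (a) $f$ is a centered GP with known covariance $k(x,x')\,k_{\rm ep}(n,n')$, where $k_{\rm ep}(N,N)=1$. (b) Observations are exact.

Product kernels are a common model for learning curves (Nguyen et al., 2020; Lin et al., 2024). The *squared exponential* (SE) kernel on the pair $(x,n)$ is one example.

An *early-stopping policy* with budget $M$ takes at most $M$ steps. In each step it chooses a setting, trains it for one more epoch and observes the score. It may randomize and may resume paused runs. It finally recommends some $\hat x\in\mathcal X$. BO-BOS, freeze-thaw BO and Hyperband are such policies. We write $B\triangleq M/N$ for the budget measured in full runs.

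A *full-training policy* with $T$ runs observes $f(x,N)$ at up to $T$ adaptively chosen settings and then recommends one. Seeing the whole curves of these settings would not help it (Lemma 1).

The *value* of a policy is $\mathbb E f(\hat x,N)$. Its expected simple regret is $F$ minus its value, where $F\triangleq\mathbb E\max_x f(x,N)$ is the regret with no data. Thus the value is the reduction in regret. Let $W(M)$ and $V(T)$ be the suprema of the values of the two kinds of policies. Computation is not charged.

### 2.2. Explained Variance

Gram–Schmidt orthogonalization along the epochs gives
$$f(x,n)=\sum_{j\le n}H_{nj}\,g_j(x),$$
where $g_1,\dots,g_N$ are independent centered GPs with kernel $k$, and column $j$ of $H$ vanishes if $H_{jj}=0$. Training $x$ for $n$ epochs reveals exactly those $g_j(x)$ with $j\le n$ and $H_{jj}\ne0$.

Put $a_j\triangleq H_{Nj}$ and $v_n\triangleq\sum_{j\le n}a_j^2$. Then $v_n$ is the fraction of the variance of a final score that the first $n$ epochs explain. Splitting the sum at epoch $n$ gives
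$$f(\cdot,N)=\sqrt{v_n}\,g^{\le n}+\sqrt{1-v_n}\,g^{>n},\tag{1}$$
where $g^{\le n}$ and $g^{>n}$ are independent GPs with kernel $k$. Our bounds depend on $k_{\rm ep}$ only through
$$\Lambda_n\triangleq\frac Mn\,v_n,\qquad \Lambda(T)\triangleq\max\{\Lambda_n:\ 1\le n\le N,\ nT\le M\},$$
with $\max\emptyset\triangleq0$. The quantity $\Lambda_n$ is the total explained variance that the budget buys in runs of length $n$.

## 3. Two Constructions

### 3.1. A Domain That Favors Early Stopping

We specify $k$ by describing a GP $g$ with that kernel. The parameters are a power of two $D$, an integer $T\ge2$, and $\delta,\epsilon>0$. All variables $\gamma_w$ and $z_x$ below are independent standard normals. There are three types of settings.

- **Leaves** are words $x\in\{+,-\}^D$. They have
$$g(x)=\phi(x)+z_x,\qquad \phi(x)\triangleq\frac{\delta}{\sqrt D}\sum_{i=1}^D\gamma_{x_1\cdots x_i}.$$
- **Keys** are indexed by $i=1,\dots,T$. Key $i$ has value $\epsilon\,\Pi(t_i)$.
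- **Probes** are indexed by words $w$ of length less than $D$. Probe $w$ has value $\epsilon\,\Pi(t_w)+\epsilon^2(\gamma_{w+}-\gamma_{w-})$.

Here the $t_i$ and $t_w$ are distinct reals. The polynomial $\Pi$ has degree less than $T$ and independent standard normal coefficients, and is independent of $(\gamma,z)$.

A probe identifies the better child of a node, but for small $\epsilon$ it cannot be read until $\Pi$ is known. Early stopping can afford both the keys and the probes.

**Algorithm 1** (Descent with runs of $n$ epochs, where $v_n>0$)

1. Train each key for $n$ epochs and interpolate the polynomial belonging to $g^{\le n}$.
2. Start with the empty word $w$.
3. Train probe $w$ for $n$ epochs. Subtract the polynomial term from its value under $g^{\le n}$, and append the sign of the remainder to $w$.
4. Repeat line 3 until $w$ is a leaf, and recommend it.

This policy has value $\delta\sqrt{v_nD/\pi}$. For intuition about the competing policy, suppose it sees only leaves and cuts the depth into $h$ pieces. Comparing two candidates for one piece takes about $h/\delta^2$ evaluations. Hence $T$ runs allow $h\approx\delta\sqrt T$ and earn about $\delta\sqrt h=\delta^{3/2}T^{1/4}$ from $\phi$. Lemma 3 proves that this order cannot be improved.

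### 3.2. A Full-Training Policy That Imitates Early Stopping

Fewer than $T$ runs can continue beyond epoch $\lfloor M/T\rfloor$, so the late epochs can be simulated directly. The difficulty is the early epochs, which may cover arbitrarily many settings.

Our policy runs the early-stopping policy on simulated data, divided into about $(T\log T)^{1/3}$ blocks. For each block it draws two continuations, fully trains a sample of the recommendations to which each leads, and keeps one continuation. It decides using only the part of the comparison that earlier comparisons did not predict. Every decision is then a fair coin under the prior, so the simulated history keeps its original distribution while becoming correlated with the true objective. The details are in Algorithm 2 (Appendix A).

## 4. Theoretical Analysis

Theorem 1 limits every early-stopping policy, and hence gives a lower bound on its regret.

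**Theorem 1.** *Under Assumption 1, for all $\mathcal X$, $k$, $k_{\rm ep}$, $M$ and $T\ge2$,*
$$W(M)\le\left(1+C\,\frac{\sqrt{\Lambda(T)}}{(T\log T)^{1/6}}\right)V(T).$$

Theorem 2 shows that the second term is necessary for every kernel on epochs.

**Theorem 2.** *For all $k_{\rm ep}$, $M$ and $T\ge2$, there are a dimension $d$ and a finite $\mathcal X\subset\mathbb R^d$ such that, under Assumption 1 with $k(x,x')=e^{-\|x-x'\|^2/2}$, we have $V(T)>0$ and*
$$W(M)\ge c\,\frac{\sqrt{\Lambda(2T)}}{(T\log T)^{1/6}}\,V(T).$$

Fix $k_{\rm ep}$. Let $T^*(M)$ be the least $T\ge2$ such that $V(T)\ge W(M)/2$ for all finite $\mathcal X$ and all $k$.

**Corollary 1.** *Under Assumption 1, for every $k_{\rm ep}$ and $M\ge N$,*
$$T^*(M)\asymp\max_{1\le n\le N}\ \min\left\{\frac Mn,\ \frac{\Lambda_n^3}{\log(2+\Lambda_n)}\right\}.$$

The fraction $1/2$ can be replaced by any fixed number in $(0,1)$, which changes only the constants. The next theorem shows that it cannot be replaced by $1$.

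**Theorem 3.** *Let $k_{\rm ep}(n,n')=\min(n,n')/N$. There is an absolute constant $c_0>0$ such that, for every sufficiently large integer $B$ and every $N\ge B^3$, some finite $\mathcal X$ and kernel $k$ satisfy, under Assumption 1,*
$$W(BN)>V\big(\lfloor c_0B^4/\log^2B\rfloor\big).$$

The proofs are in Appendices A to C.

Theorem 1 has no dependence on the size, dimension or information gain of the domain. It also holds when the early-stopping policy sees noisy scores, because a policy with exact scores can add noise itself.

Algorithm 1 stops every run at the same epoch, chosen in advance. Reacting to the learning curve, as BOS does, may help on a given problem. It does not increase the order of the largest possible advantage over full training.

## 5. Examples and Discussion

### 5.1. Some Kernels on Epochs

For $B\ge2$, Corollary 1 gives the following orders (Appendix C).

| Kernel $k_{\rm ep}(n,n')$ | $v_n$ | Order of $T^*(M)$ |
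|---|---|---|
| $\min(n,n')/N$ | $n/N$ | $\min\{M,\ B^3/\log B\}$ |
| $(\min(n,n')/N)^p$, $p>1$ | $(n/N)^p$ | $\min\{M,\ (B^{3p}/\log B)^{1/(3p-2)}\}$ |
| $(\min(n,n')/N)^p$, $0<p<1$ | $(n/N)^p$ | $\min\{M,\ B^3N^{3-3p}/\log(BN^{1-p})\}$ |
| $\propto1/(n+n'+\beta)$ | $\asymp\min\{1,n^2/N\}$ | $\min\{M,\ B^{3/2}N^{3/4}/\log^{1/4}M\}$ |

The last row is the kernel of Swersky et al. (2014) used in BO-BOS, with shape parameter $1$. Its constants depend on the fixed $\beta>0$.

Among the power laws, the random walk is the critical case. For $p\ge1$, a number of full runs independent of $N$ suffices. For $p<1$, the required number grows without bound as $N$ increases with $B$ fixed.

The theorems also compare equal costs. For random-walk curves with $N\ge2$ and integer $B\ge2$, the supremum of $W(BN)/V(B)$ over domains and kernels has order $B^{1/3}/\log^{1/6}B$.

### 5.2. Scope of the Results

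The extremal domains are very large and deliberately constructed. They describe what is possible under the model and are not predictions for typical tuning problems. In Theorem 3, the difference in regret is strictly positive but may be very small.

Large gaps in value occur only when the global optimum is out of reach, the regime studied by Wüthrich et al. (2021). Indeed, (1) and Lemma 1 give
$$W(M)\le V(\lfloor M/(m+1)\rfloor)+\sqrt{v_m}\,F\qquad(0\le m<N).$$
For random-walk curves, $B/\varepsilon^2$ full runs therefore match the regret of early stopping up to an additive $\varepsilon F$.

Dai et al. (2019) assume bounded, increasing curves. For small $\eta>0$, the process $n/(N+1)+\eta f(x,n)$ lies in $[0,1]$ and increases in $n$ with probability arbitrarily close to one. This transformation changes no ratio of regret reductions.

## 6. Conclusion

For noiseless product-kernel priors, the worst-case advantage of early stopping is determined by the explained variances $v_n$. We have found its order when regret reductions are compared up to a constant factor. For exact matching of the regret under random-walk curves we have only a lower bound, and we do not know whether a number of full runs depending on $B$ alone always suffices. Non-product kernels, and comparisons in which both policies see noise, also remain open.

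## A. Proof of Theorem 1

Represent the settings by vectors with $k(x,x')=\langle x,x'\rangle$. A GP with kernel $k$ is then $g(x)=\langle\theta,x\rangle$ for a standard Gaussian vector $\theta$. We use two standard facts.

*Gaussian conditioning.* Suppose orthonormal vectors $r_1,r_2,\dots$ are chosen sequentially, using independent randomness and the earlier values $\langle\theta,r_i\rangle$. Then each new value is standard normal given the past. Given the values and the randomness, $\theta$ has mean $\sum_i\langle\theta,r_i\rangle r_i$.

*Sudakov's inequality* (Boucheron et al., 2013, Chapter 13). If $s$ points are at pairwise distance at least $\sigma$, the expected maximum of $g$ over them is at least $c\sigma\sqrt{\log s}$.

We bound the contributions of the two terms of (1) separately.

### A.1. Upper Bound on the Late Epochs

**Lemma 1.** *Let $0\le m<N$ and $v_m<1$. If a policy trains at most $T$ settings beyond epoch $m$, then $\mathbb E\,g^{>m}(\hat x)\le V(T)$.*

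*Proof.* A full-training policy with objective $g$ draws independent GPs $g'_1,\dots,g'_N$ with kernel $k$. With $b_j=a_j/\sqrt{1-v_m}$, it sets
$$g_j=g_j'\quad(j\le m),\qquad g_j=g'_j+b_j\Big(g-\sum_{i>m}b_ig_i'\Big)\quad(j>m).$$
Since $\sum_{j>m}b_j^2=1$, the $g_j$ are independent GPs with kernel $k$, and $g^{>m}=g$. Running the given policy on these fields requires $g(x)$ only when $x$ passes epoch $m$. ∎

### A.2. Upper Bound on the Early Epochs

The next lemma bounds the value of many weak adaptive measurements.

**Lemma 2.** *Let $T\ge2$ and let $\xi_1,\dots,\xi_M$ be independent standard normals. Let each vector $u_i$ be a function of $\xi_1,\dots,\xi_{i-1}$, and let $\hat x\in\mathcal X$ be a function of $\xi$. Suppose $Q\triangleq\sum_iu_iu_i^\top$ satisfies $\operatorname{tr}Q\le1$ and $Q\preceq I/T$ almost surely. Then*
$$\Gamma\triangleq\mathbb E\Big\langle\sum_i\xi_iu_i,\ \hat x\Big\rangle\le\frac{C\,V(T)}{(T\log T)^{1/6}}.$$

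*Proof.* Write $V=V(T)$ and let $\Delta$ be the diameter of $\mathcal X$. Evaluating two farthest points gives $\Delta\le\sqrt{2\pi}\,V$. The vector $\sum_i\xi_iu_i$ is centered with second moment at most $1$, so $\Gamma\le\Delta$. We may therefore assume that $V>0$ and that $T$ exceeds a large absolute constant. Set
$$h=\lceil(T\log T)^{1/3}\rceil,\qquad J=8h,\qquad R=\lfloor T/(4J)\rfloor .$$

Let $\sigma=CV/\sqrt{\log T}$ with $C$ large. No $\lfloor T/2\rfloor$ settings are pairwise $\sigma$ apart, since by Sudakov's inequality evaluating them would give value above $V$. A maximal $\sigma$-separated set $\mathcal N$ therefore has at most $T/2$ points. Each $x$ has a point $\nu(x)\in\mathcal N$ within distance $\sigma$.

*Step 1: blocks.* Let $w_i=\sum_{i'\le i}\xi_{i'}u_{i'}$ and $\tau_0=0$. Let $\tau_\ell$ be the first $i>\tau_{\ell-1}$ with $\|w_i-w_{\tau_{\ell-1}}\|\ge h^{-1/2}$, or $M$ if there is none. Define
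$$y_\ell=w_{\tau_\ell}-w_{\tau_{\ell-1}},\qquad \omega_\ell=(\xi_i)_{i\le\tau_\ell},\qquad \mu_\ell=\mathbb E[\hat x\mid\omega_\ell].$$
Let $Q_\ell$ be the part of $Q$ contributed by block $\ell$. Given $\omega_{\ell-1}$, the vector $y_\ell$ is centered, and its covariance is the conditional mean of $Q_\ell$.

Call block $\ell$ *fast* if $\|y_\ell\|\ge h^{-1/2}$ and $\operatorname{tr}Q_\ell\le1/(2h)$. Given $\omega_{\ell-1}$, this has probability at most $1/2$. To see this, stop the block before any step that would take its trace above $1/(2h)$, and apply Markov's inequality to the squared norm of the stopped sum.

If $\tau_J<M$, then at least $6h$ of the first $8h$ blocks are fast, because $\operatorname{tr}Q\le1$. The Azuma–Hoeffding inequality gives $\Pr(\tau_J<M)\le e^{-h}$. Thus $w_M-w_{\tau_J}$ is centered with second moment at most $e^{-h}$, and
$$\Gamma\le\sum_{\ell\le J}\mathbb E\langle y_\ell,\mu_\ell\rangle+\Delta e^{-h/2}.\tag{2}$$

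To control the overshoot, put $o_\ell=\sqrt h\,\xi_{\tau_\ell}^2\|u_{\tau_\ell}\|^2$ for a nonempty block and $o_\ell=0$ otherwise. The inequalities $s\le h^{-1/2}+h^{1/2}s^2$ and $\|u_i\|^2\le1/T$ give
$$\|y_\ell\|\le2h^{-1/2}+o_\ell,\qquad\sum_\ell\mathbb E o_\ell^2\le3h\sum_i\mathbb E\|u_i\|^4\le\frac{3h}T.\tag{3}$$

*Step 2: the policy.* The following full-training policy has objective $\langle\theta,\cdot\rangle$. All its $\xi_i$ are simulated.

**Algorithm 2** (Pairwise rollouts)

1. Evaluate every point of $\mathcal N$.
2. For $\ell=1,\dots,J$:
   - Draw two independent continuations $\omega_\ell^\pm$ of $\omega_{\ell-1}$. Superscripts $\pm$ mark their associated quantities.
   - Complete each continuation independently $R$ times, and evaluate the resulting recommendations $x_1^\pm,\dots,x_R^\pm$.
   - Set $\tilde\mu_\ell^\pm=\mathbb E[\nu(\hat x)\mid\omega_\ell^\pm]+R^{-1}\sum_s(x_s^\pm-\nu(x_s^\pm))$ and $\tilde d_\ell=(\tilde\mu_\ell^+-\tilde\mu_\ell^-)/2$.
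   - Let $P_\ell$ project onto the orthogonal complement of $\tilde d_1,\dots,\tilde d_{\ell-1}$. Set $r_\ell=P_\ell\tilde d_\ell/\|P_\ell\tilde d_\ell\|$ and $\zeta_\ell=\langle\theta,r_\ell\rangle$. If $P_\ell\tilde d_\ell=0$, set $r_\ell=0$ and draw a fresh standard normal $\zeta_\ell$.
   - Keep $\omega_\ell=\omega_\ell^{\operatorname{sign}\zeta_\ell}$.
3. Complete $\omega_J$ afresh and recommend the resulting $\hat x$.

The policy makes at most $T/2+2JR\le T$ evaluations. It can compute $\zeta_\ell$ because $r_\ell$ is a known linear combination of evaluated settings.

Its choices depend on $\theta$ only through the $\zeta_\ell$. By Gaussian conditioning, $\zeta_\ell$ is standard normal given all simulations so far and $\zeta_1,\dots,\zeta_{\ell-1}$. Consequently, given the earlier stages, the kept continuation has its original conditional law.

Put $d_\ell=(\mu_\ell^+-\mu_\ell^-)/2$. After stage $\ell$, the conditional mean of the final recommendation is
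$$\mu_\ell=\tfrac12(\mu_\ell^++\mu_\ell^-)+\operatorname{sign}(\zeta_\ell)\,d_\ell .$$
Therefore
$$V\ge\mathbb E\langle\theta,\hat x\rangle=\sum_\ell\mathbb E\,\zeta_\ell\langle r_\ell,\mu_\ell\rangle=\sqrt{2/\pi}\,\sum_\ell\mathbb E\langle r_\ell,d_\ell\rangle .$$
We have $\langle r_\ell,d_\ell\rangle\ge\|P_\ell d_\ell\|-2\|\tilde d_\ell-d_\ell\|$ and $\mathbb E\|\tilde d_\ell-d_\ell\|^2\le\sigma^2/R$. Since $J^2/R\le C\log T$,
$$\sum_\ell\mathbb E\|P_\ell d_\ell\|\le\sqrt{\pi/2}\,V+\frac{2J\sigma}{\sqrt R}\le CV.\tag{4}$$

*Step 3: comparison.* Given the earlier stages, $y_\ell^+$ is centered and independent of $\mu_\ell^-$. Hence $\mathbb E\langle y_\ell,\mu_\ell\rangle=2\,\mathbb E\langle y_\ell^+,d_\ell\rangle$. By (3),
$$\langle y_\ell^+,d_\ell\rangle\le2h^{-1/2}\|P_\ell d_\ell\|+\big(o_\ell^++\|(I-P_\ell)y_\ell^+\|\big)\|d_\ell\|.$$
Orthogonality of martingale increments gives
$$\sum_\ell\mathbb E\|d_\ell\|^2=\tfrac12\sum_\ell\mathbb E\|\mu_\ell-\mu_{\ell-1}\|^2\le\Delta^2 .$$
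The projection $I-P_\ell$ is determined before stage $\ell$, increases with $\ell$ and has rank at most $J$. With $Q_\ell$ and $Q$ taken along the kept path,
$$\sum_\ell\mathbb E\|(I-P_\ell)y^+_\ell\|^2=\sum_\ell\mathbb E\operatorname{tr}\big((I-P_\ell)Q_\ell\big)\le\mathbb E\operatorname{tr}\big((I-P_J)Q\big)\le\frac JT .$$
Combining these bounds with (2)–(4) and the Cauchy–Schwarz inequality,
$$\Gamma\le CVh^{-1/2}+C\Delta\big(\sqrt{h/T}+e^{-h/2}\big)\le CVh^{-1/2}.$$
The last step uses $h^2\le T$. ∎

### A.3. Putting Things Together

By conditioning on its random seed, it suffices to treat a deterministic policy. Let $m=\min\{N,\lfloor M/T\rfloor\}$ and apply (1) at epoch $m$.

If $v_m=1$, the late term vanishes. Otherwise $m<N$, so at most $M/(m+1)<T$ settings pass epoch $m$. By Lemma 1, the late term contributes at most $V(T)$.

If $\Lambda(T)=0$, the early term vanishes. Otherwise write $g_j(x)=\langle\theta_j,x\rangle$, and suppose step $i$ performs epoch $j_i$ of setting $x_i$. Let $e_i$ be the normalized component of $x_i$ orthogonal to the settings that have already completed epoch $j_i$. Put $\xi_i=\langle\theta_{j_i},e_i\rangle$. If that component is zero or the policy has finished, use $e_i=0$ and a fresh standard normal $\xi_i$.

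The $\xi_i$ are independent standard normals, they determine the observations, and $\mathbb E[\theta_j\mid\xi]=\sum_{i:j_i=j}\xi_ie_i$. The early term therefore contributes $\sqrt{\Lambda(T)}\,\Gamma$, where $\Gamma$ is as in Lemma 2 with
$$u_i=\mathbb 1_{j_i\le m}\,a_{j_i}e_i/\sqrt{\Lambda(T)}.$$

For $n\le m$ we have $v_n\le n\Lambda(T)/M$. If $x$ receives $n(x)$ epochs, it follows that
$$\operatorname{tr}Q\le\sum_x\frac{v_{\min(n(x),m)}}{\Lambda(T)}\le\sum_x\frac{n(x)}M\le1.$$
The nonzero $e_i$ belonging to one epoch are orthonormal, so $Q\preceq v_mI/\Lambda(T)\preceq I/T$. Lemma 2 now proves Theorem 1. ∎

## B. Proof of Theorems 2 and 3

### B.1. Upper Bound for Policies That Evaluate Leaves

We use the chain rule for relative entropy and the entropy inequality $\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^X$ (Boucheron et al., 2013, Chapter 4).

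**Lemma 3.** *Suppose a policy observes $g$ at no more than $S$ leaves and recommends a leaf $\hat x$. If $\delta\sqrt S\ge1$, then for $0<\lambda\le\lambda_0\triangleq S^{1/4}\delta^{-1/2}$,*
$$\log\mathbb E\,e^{\lambda\phi(\hat x)}\le131\,\lambda\,\delta^{3/2}S^{1/4}.$$

*Proof.* By Jensen's inequality it suffices to take $\lambda=\lambda_0$. We may assume the policy evaluates exactly $\min(S,2^D)$ distinct leaves $x_t$. The variables $z_t\triangleq z_{x_t}$ are independent standard normals, independent of $\phi$ and the policy's seed. Let $\mathbb P$ be the joint law of $\phi$, the seed and $(z_t)$.

Let $q(x,x')$ be the length of the common prefix of two leaves, divided by $D$. Then $\phi$ has covariance $\delta^2q$. Put $b=\lambda\delta^2$, and let $h$ be the least power of two with $h\ge\delta\sqrt S$. Thus $b^2S\le h^3$. For a sequence $p=(p_t)$, write
$$\Xi(p)=\sum_t\big(bp_tz_t-b^2p_t^2/2\big).$$

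*Step 1: change of measure.* Fix a leaf $x$. Tilting by $e^{\lambda\phi(x)-\lambda^2\delta^2/2}$ adds $b\,q(\cdot,x)$ to the mean of $\phi$. The observations have the same law if this function is added to the mean of $z$ instead. That change has likelihood ratio $e^{\Xi(p)}$ with $p_t=q(x_t,x)$. Computing the probability of $\{\hat x=x\}$ in both ways and summing over $x$ gives
$$\mathbb E\,e^{\lambda\phi(\hat x)-\lambda^2\delta^2/2}=\mathbb E\,e^{\Xi(\hat q)}\triangleq\Psi,\qquad \hat q_t\triangleq q(x_t,\hat x).\tag{5}$$
Define $d\mathbb Q=e^{\Xi(\hat q)}d\mathbb P/\Psi$ and $\mathcal K_0=\mathrm{KL}(\mathbb Q\|\mathbb P)$. Then $\log\Psi=\mathbb E_{\mathbb Q}\Xi(\hat q)-\mathcal K_0$.

*Step 2: randomized approximations of $\hat q$.* For each level $j\ge0$, put $h_j=2^jh$ and $\rho_j=h_j/S$. Extend $\mathbb Q$ by generating integer symbols $I_t$, with independent randomness at each level. Start from $s_0=0$. At time $t$, set
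$$r_t=\lfloor h_j(\hat q_t-s_{t-1})_+\rfloor,\qquad\pi_t=\min\{1,\rho_jr_t^2\}.$$
Let $I_t=r_t$ with probability $\pi_t$ and $I_t=0$ otherwise. Put $s_t=s_{t-1}+I_t/h_j$. Since $s_t\le1$,
$$\mathbb E_{\mathbb Q}\sum_t\pi_t\le\mathbb E_{\mathbb Q}\sum_t\pi_tr_t\le h_j.\tag{6}$$

Let $t^*\le t$ be the last time with a nonzero symbol. Define $p_t^j=\min\{s_t,q(x_t,x_{t^*})\}$, with $p_t^j=0$ if there is no such time. This depends only on the symbols and $x_1,\dots,x_t$.

Under $\mathbb Q$ we have $q(x_{t^*},\hat x)\ge s_t$, and hence $p_t^j=\min\{s_t,\hat q_t\}$. If $\pi_t=1$, the error $\hat q_t-p_t^j$ is at most $1/h_j$. Otherwise it is at most $(r_t+1)/h_j$, and $(r_t+1)^2\le2+2\pi_t/\rho_j$. By (6),
$$\mathbb E_{\mathbb Q}\sum_t(\hat q_t-p_t^j)^2\le4S/h_j^2.\tag{7}$$
Since $D$ is a power of two, $p^j=\hat q$ once $h_j\ge\max(D,S)$. Only finitely many levels are therefore needed.

Extend $\mathbb P$ by making the symbols independent of each other and of everything else. At level $j$, give the symbol $0$ probability $1/(1+\rho_j)$ and each $r\ge1$ probability $\rho_j2^{-r}/(1+\rho_j)$. The conditional relative entropy of one symbol is at most
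$$\pi_t\log(r_t^22^{r_t})+\log(1+\rho_j)\le2\pi_tr_t+\rho_j,$$
where the first term is zero if $r_t=0$. By (6), including level $j$ increases the relative entropy by at most $3h_j$.

*Step 3: chaining.* Define $d\mathbb P'=e^{\Xi(p^0)}d\mathbb P$. This is a probability measure. Under it, $z_t'=z_t-bp_t^0$ is standard normal given $\phi$, the seed, all symbols and $z_1,\dots,z_{t-1}$. Set
$$\mathcal K=\mathcal K_0+3h-\mathbb E_{\mathbb Q}\Xi(p^0).$$
When only the symbols of level $0$ are retained, $\mathrm{KL}(\mathbb Q\|\mathbb P')\le\mathcal K$. In particular $\mathcal K\ge0$. When levels $0$, $j-1$ and $j$ are retained, the relative entropy is at most $\mathcal K+9h_j/2$.

Let $\alpha_t=p_t^j-p_t^{j-1}$. By (7), $\mathbb E_{\mathbb Q}\sum_t\alpha_t^2\le36S/h_j^2$. For every $\eta>0$, the variable $\exp(\eta\sum_t\alpha_tz_t'-\eta^2\sum_t\alpha_t^2/2)$ has mean $1$ under $\mathbb P'$. The entropy inequality, optimized over $\eta$, gives
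$$\mathbb E_{\mathbb Q}\sum_t\alpha_tz_t'\le\frac{6\sqrt S}{h_j}\sqrt{2\mathcal K+9h_j}.$$
Also,
$$\Xi(\hat q)-\Xi(p^0)=b\sum_t(\hat q_t-p_t^0)z_t'-\frac{b^2}2\sum_t(\hat q_t-p_t^0)^2 .$$
Drop the last term, telescope over the levels and use $b\sqrt S\le h^{3/2}$. This yields
$$\log\Psi\le3h-\mathcal K+6\sqrt h\sum_{j\ge1}2^{-j}\sqrt{2\mathcal K+9\cdot2^jh}\le3h-\mathcal K+6\sqrt{2h\mathcal K}+44h\le65h .$$
Finally, $h\le2\delta\sqrt S$ and $\lambda^2\delta^2=\delta\sqrt S=\lambda\delta^{3/2}S^{1/4}$. The lemma follows from (5). ∎

### B.2. The Keys and Probes

**Lemma 4.** *Consider the domain of Section 3.1, possibly enlarged by finitely many settings whose values are independent of it and do not depend on $\epsilon$.*

*(a) Algorithm 1 uses $n(T+D)$ epochs. Its final score is $Y+Z$, where $\mathbb EY=\delta\sqrt{v_nD/\pi}$ and $Z$ is a standard normal independent of $Y$.*

*(b) Let $V^0(T)$ be the full-training value when all keys and probes are replaced by zero. Then $\limsup_{\epsilon\to0}V(T)\le V^0(T)$.*

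*Proof.* (a) The $T$ keys determine the polynomial. At each depth, the algorithm takes the larger of two fresh standard normal increments of $g^{\le n}$, which has mean $1/\sqrt\pi$. The chosen leaf is independent of $g^{>n}$ and of all $z$ components. Take $Y$ and $Z$ to be the $\phi$ and $z$ components of its final score, and use (1).

(b) Compare $g$ with the process obtained by deleting the $\epsilon^2$ terms. Condition on the seed and on all variables other than $\Pi$. By the Vandermonde determinant, the values of $\Pi$ at any $T$ distinct points have nonsingular covariance.

Each newly evaluated key or probe thus has the same conditional variance in both processes, and this variance is at least a positive multiple of $\epsilon^2$. The conditional means differ by $O(\epsilon^2\|\gamma\|)$. These constants depend on the domain but not on $\epsilon$ or the policy.

By the chain rule and Pinsker's inequality, the two joint laws of the conditioned variables and $\hat x$ are $O(\epsilon)$ apart in total variation. Keys and probes have scores of order $\epsilon$. All other scores are bounded by a square-integrable variable that does not depend on $\epsilon$. The values in the two processes therefore differ by $o(1)$, uniformly over policies. In the second process, the keys and probes are independent of all other settings, so a policy can simulate them. ∎

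### B.3. Proof of Theorem 2

If $\Lambda(2T)=0$, any two-point domain works. Otherwise let $n$ attain $\Lambda(2T)$. Let $D$ be the largest power of two with $D\le M/(4n)$. Then $D\ge M/(8n)$ and $n(T+D+1)\le M$.

Use the domain of Section 3.1 with $\delta=T^{-1/6}\log^{1/3}T$, and add one setting whose value is zero. By Lemma 4(a), Algorithm 1 has value at least $\delta\sqrt{\Lambda(2T)/(8\pi)}$.

To bound $V^0(T)$, it suffices to bound $\mathbb E\,g(\hat x)_+$ for policies that evaluate and recommend leaves. With $S=T+1$ evaluations, we may assume that $\hat x$ is evaluated. Since $\delta\sqrt S\ge1$, Lemma 3 gives
$$\mathbb E\,g(\hat x)_+\le\lambda_0^{-1}\log\big(1+\mathbb Ee^{\lambda_0\phi(\hat x)}\big)+\mathbb E\max_t(z_t)_+\le C\delta^{3/2}S^{1/4}+\sqrt{2\log(S+1)}\le C\sqrt{\log T}.$$
By Lemma 4(b), we can fix $\epsilon$ so that $V(T)\le C\sqrt{\log T}$. As $\delta/\sqrt{\log T}=(T\log T)^{-1/6}$, this gives the required ratio.

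It remains to pass to the SE kernel. Represent this domain by vectors with $k(x,x')=\langle x,x'\rangle$, so that the added setting is the origin. Scale the vectors by a small $\eta>0$. Expanding the exponential shows that the SE process has the representation
$$G(\eta x)=e^{-\eta^2\|x\|^2/2}\big(G_0+\eta\langle\theta,x\rangle+E_\eta(x)\big).$$
Here $G_0$, $\theta$ and $E_\eta$ are independent and centered, and $\operatorname{Var}E_\eta(x)=O(\eta^4)$. In particular, $G(\eta x)=G_0+\eta\langle\theta,x\rangle+O(\eta^2)$ in $L^2$.

A full-training policy that is told $G_0$ and $E_\eta$ has exactly the observations of the original problem. Its value is therefore at most $\eta V(T)+O(\eta^2)$.

The early-stopping policy spends one extra run of $n$ epochs at the origin and subtracts that observation from the others. It then divides by $\eta$ and applies Algorithm 1. Its finitely many sign decisions agree with the original ones with probability tending to one as $\eta\to0$. Its value is thus $\eta(\delta\sqrt{v_nD/\pi}-o(1))$.

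A sufficiently small $\eta$ gives the claimed inequality. The full-training value is positive because the domain has two distinct points. ∎

### B.4. Proof of Theorem 3

Let $M=BN$, and let $D$ be the largest power of two with $D\le M/8$. Set
$$L=\lfloor B/2\rfloor,\qquad\delta=\frac{224\log B}B,\qquad T=\Big\lfloor\frac{c_0B^4}{\log^2B}\Big\rfloor,\qquad S=T+1 .$$
Add to the domain of Section 3.1 another $2L$ settings with values $\pm\Sigma\chi_1,\dots,\pm\Sigma\chi_L$. The $\chi_i$ are new independent standard normals and $\Sigma>0$.

The best added setting has value $U=\Sigma\max_i|\chi_i|$. Put $\kappa_\Sigma=L(\sqrt{2/\pi}/\Sigma)^L$. The density of $U$ divided by $\kappa_\Sigma$ is at most $u^{L-1}$, and it tends to $u^{L-1}$ as $\Sigma\to\infty$.

*Early stopping.* Learn $\chi$ with $L$ full runs, apply Algorithm 1 with $n=1$, and fully train the leaf it finds. Recommend the better of this leaf and the best added setting. For large $B$, the cost $LN+T+D+N$ is at most $M$.

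Let $\alpha=\delta\sqrt{D/(\pi N)}$, so that $\delta\sqrt B/8\le\alpha\le1$ for large $B$. By Lemma 4(a) and Jensen's inequality, for every $\epsilon$,
$$W(M)-\mathbb EU\ge\mathbb E(\alpha+Z-U)_+ .$$
After division by $\kappa_\Sigma$, the right side tends, as $\Sigma\to\infty$, to
$$A_1\triangleq\frac{\mathbb E(\alpha+Z)_+^{L+1}}{L(L+1)}\ge\frac{L^{(L+1)/2}\Pr(Z\ge\sqrt L-\alpha)}{L(L+1)}\ge cL^{-2}(L/e)^{L/2}e^{\alpha\sqrt L}.$$
The last step uses $\Pr(Z\ge y)\ge ce^{-y^2/2}/(1+y)$ for $y\ge0$.

*Full training.* Choose $c_0\le1$ small enough that
$$131\,\delta^{3/2}S^{1/4}\le\delta\sqrt B/16\le\alpha/2$$
for large $B$. Then $\delta\sqrt S\ge1$ and $\lambda\triangleq\sqrt L\le\lambda_0$ also hold for large $B$.

Consider the problem defining $V^0(T)$, and reveal $\chi$ for free. Since $U\ge0$, the score is at most $U+(g(\hat x)-U)_+$ for some leaf $\hat x$ chosen by the policy. We may take $\hat x$ to be among $S$ distinct evaluated leaves $x_t$. Each $z_t$ is independent of $(\chi,\phi(x_t))$, so Lemma 3, applied to each $x_t$, gives
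$$\mathbb E[e^{\lambda g(\hat x)}\mid\chi]\le e^{L/2}\sum_t\mathbb E[e^{\lambda\phi(x_t)}\mid\chi]\le Se^{L/2+\alpha\sqrt L/2}.$$
Now use $(y-u)_+\le e^{\lambda(y-u)}$, the identity $\int_0^\infty u^{L-1}e^{-\lambda u}du=(L-1)!/L^{L/2}$, and Stirling's formula. They give
$$\frac{V^0(T)-\mathbb EU}{\kappa_\Sigma}\le A_2\triangleq CS(L/e)^{L/2}e^{\alpha\sqrt L/2}.$$

*Comparison.* We have $\alpha\sqrt L/2\ge\delta B/32=7\log B$ and $SL^2\le B^6$. Hence $A_1/A_2\ge cB>1$ for large $B$. Choose $\Sigma$ large enough that the value of the early-stopping policy exceeds $V^0(T)$. Then choose $\epsilon$ small, using Lemma 4(b). ∎

## C. Proof of Corollary 1 and the Examples

Let $\psi(\Lambda)=\Lambda^3/\log(2+\Lambda)$. This function is increasing, and $\psi(\Lambda)\log(2+\psi(\Lambda))\asymp\Lambda^3$. Let $\bar T$ be the maximum in Corollary 1. Taking $n=N$ shows that $\bar T\ge1/\log3$. Let $A$ be a sufficiently large absolute constant.

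For the upper bound, take $T=\lceil A\bar T\rceil$. Every $n$ with $nT\le M$ has $M/n>\bar T$, and so $\psi(\Lambda_n)\le\bar T$. Thus $\Lambda(T)^3\le(C/A)\,T\log T$. Theorem 1 gives $W(M)\le2V(T)$.

For the lower bound, take $T=\lfloor\bar T/A\rfloor$. If $T<2$, the bound follows from $T^*\ge2$. Otherwise, the maximizing $n$ satisfies $2nT\le M$ and $\psi(\Lambda_n)\ge AT$. Thus $\Lambda(2T)^3\ge cA\,T\log T$. Theorem 2 gives a domain with $W(M)>2V(T)$, so $T^*>T$. ∎

**Power laws.** Writing $s=M/n$, we have $\Lambda_n=B^ps^{1-p}$.

For $p\ge1$, this is nonincreasing in $s$. At $s^*=(B^{3p}/\log B)^{1/(3p-2)}\ge B$, its cube equals $s^*\log B$, so $\psi\asymp s^*$ there. The values $M/n$ cover $[B,M]$ up to a factor of two. Hence $\bar T\asymp\min\{M,s^*\}$.

For $p<1$, both terms in the minimum are largest at $n=1$.

**The kernel $1/(n+n'+\beta)$.** Cauchy's determinant formula gives
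$$1-v_n=\prod_{j\le n}\Big(\frac{N-j}{N+j+\beta}\Big)^2 .$$
Hence $v_n\asymp\min\{1,n^2/N\}$, with constants depending on $\beta$, and $\Lambda_n\asymp Bn$ for $n=O(\sqrt N)$. The terms $M/n$ and $\psi(Bn)$ have the same order at $n^*=(N\log M/B^2)^{1/4}=O(\sqrt N)$. The maximum is attained, up to constants, at $n=\min\{N,\lceil n^*\rceil\}$. This gives $\bar T\asymp\min\{M,M/n^*\}$, which is the last row of the table.
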